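# NOTE ON THE NEARLY UNIVERSAL INTEGRAL BASES OF A PAIR OF POLYMATROIDS

Claude

*Autonomous unpublished manuscript*

**Abstract** This note extends Murota's theorem on universal pairs of bases to integral bases, at the cost of a constant factor. Some loss is unavoidable.

Murota showed that a pair of real bases $x,y$ nearest in one $f$-divergence maximizes $\sum_e\min(x(e),\lambda y(e))$ for all $\lambda>0$ at once. He assumed all bases to be positive, and noted that the theorem does not cover the integer problem. We prove the following for two integral polymatroids.

- (1) With no positivity assumption, every integral pair that is nearest in one explicit $f$-divergence, or optimal in a suitable lexicographic order, attains half of the integral optimum for all $\lambda$ simultaneously. The factor $1/2$ is exact for these criteria, and $1/2-\varepsilon$ is attainable in polynomial time.
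- (2) If all components of all bases are at least an integer $m\ge1$, one integral pair attains $2\sqrt{m(m+1)}-2m$ times the real optimum for all $\lambda$. This constant is best possible. Under Murota's own assumption it is $2\sqrt2-2$.

## 1. Introduction

K. Murota [17] studied a capacitated network whose sources are matched one-to-one with its sinks, and asked for a maximum flow whose supply vector is closest to its demand vector. These two vectors range over the base polyhedra $B_1,B_2$ of two polymatroids $(E,\rho_1)$ and $(E,\rho_2)$, and he solved the problem for polymatroids in general. For nonnegative $x,y\in\mathbf R^E$ put

$$F_\lambda(x,y)=\sum_{e\in E}\min(x(e),\lambda y(e)),\qquad D_f(x,y)=\sum_{e\in E}x(e)f\Big(\frac{y(e)}{x(e)}\Big).$$

A pair in $B_1\times B_2$ is *universal* if it maximizes $F_\lambda$ for every $\lambda>0$. Suppose that all bases are positive and that $f$ is smooth and strictly convex. Murota's theorem then identifies the universal pairs with the minimizers of $D_f$, and with the pairs whose sorted ratios $x(e)/y(e)$ are lexicographically largest.

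When flow is indivisible, the rank functions are integer-valued and we need an *integral pair*, that is, a pair of integral bases. Remark 2 of [17] excludes this case. Indeed, there may be no integral pair that is best among integral pairs for all $\lambda$ (see §3).

Call a continuous convex function $f$ on $[0,\infty)$ *regular* if $f'(\infty)=\lim_{t\to\infty}f(t)/t$ is finite. For such $f$ put

$$g_f(u,v)=f(0)u+f'(\infty)v-uf(v/u),\qquad A_f(x,y)=\sum_{e\in E}g_f(x(e),y(e)),$$

where $uf(v/u)$ is extended to $u=0$ by continuity, here and in $D_f$. The function $g_f$ is concave and positively homogeneous, hence superadditive, and it vanishes on both axes. Since $A_f+D_f$ is constant on $B_1\times B_2$, minimizing $D_f$ means maximizing the *affinity* $A_f$. The $\alpha$-divergences with $-1<\alpha<1$, including the Hellinger distance, come from regular functions.

We single out the regular, strictly convex $C^2$ function

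$$f_*(t)=\begin{cases}t\log t-2t&(t\le1);\\-\log t-2&(t\ge1),\end{cases}$$

which joins the generators of the two Kullback–Leibler divergences. We write $D_*,A_*,g_*$ for the associated functions, so that

$$g_*(u,v)=\min(u,v)\,\big(2+|\log(u/v)|\big).\tag{1.1}$$

The lexicographic criterion has to be adapted, since components may vanish. For each $e$ with $x(e)y(e)>0$, split $\max(x(e),y(e))$ into $\min(x(e),y(e))$ integer *parts* that are as equal as possible. Let $\omega(x,y)$ list all the parts in increasing order, with zeros in front to make the length $\rho_1(E)$.

**Problem I1**: Minimize $D_*(x,y)$ over the integral pairs;

**Problem I2**: Maximize $\omega(x,y)$ lexicographically over the integral pairs.

For real bases, Murota's theorem extends the lexico-optimal base of S. Fujishige [10]. It parallels the least favorable pairs of Huber and Strassen [16], and Chan and Ma [3] treat all divergences obeying the data processing inequality. For integral bases, exact universality is known when $y$ is fixed to $(1,\dots,1)$; see Frank and Murota [8].

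When $\rho_2$ is a matroid, maximizing $F_\lambda$ over integral pairs for a single integer $\lambda$ is a submodular maximization problem. The factors $1/2$ [7] and $1-1/\mathrm e$ [2] are then available, but the solution depends on $\lambda$. The related max-min problem is approximated in [1], [4]. Simultaneous approximation over convex sets, with logarithmic factors, is due to Goel and Meyerson [13].

This note shows that every solution to I1 or I2 is within a factor $1/2$ of the integral optimum for all $F_\lambda$ and all affinities. It also determines the exact cost of integrality when the bases are positive. We know of no earlier simultaneous guarantee for integral pairs of general polymatroids.

## 2. Result

Throughout, $\rho_1,\rho_2$ are integer-valued and $n=|E|$. We write $x(S)=\sum_{e\in S}x(e)$, and $\chi_e$ is the unit vector of $e$. The following facts are known.

**(K1)** A real universal pair exists and can be found in polynomial time. It satisfies $F_\lambda=\min_{S\subseteq E}\{\rho_1(S)+\lambda\rho_2(E-S)\}$ for all $\lambda>0$ ([5], [11], [18]).

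**(K2)** An integral base polyhedron remains integral when integer lower and upper bounds are imposed on the sums over the members of a laminar family. A vertex maximizing a linear function can be found in polynomial time. This is a case of the intersection theorem for generalized polymatroids [9].

**(K3)** If $X,X'$ are bases of a matroid and $(C_j)$ is a partition of $X'$, then $X$ has a partition $(D_j)$ such that every $(X'-C_j)\cup D_j$ is a base (Greene and Magnanti [14]).

For an integral pair $(x,y)$ put $t(i)=x(i)/y(i)$, with $t(i)=\infty$ if $y(i)=0$. A *move* consists of $e,e'\in E$, possibly equal, with $y(e')\ge1$, and an integral vector $0\le d\le x$ with $c=d(E)\ge1$, such that

$$\tilde x=x-d+c\chi_e\in B_1,\qquad \tilde y=y-\chi_{e'}+\chi_e\in B_2,$$

and $t(i)>\max(1,c-1)$ whenever $d(i)>0$. For $0\le\varepsilon<1$, the pair is *$\varepsilon$-stable* if every move satisfies

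$$c\Big(1-\sum_{i:\,d(i)>0}\frac{d(i)}{t(i)}\Big)\le(1+\varepsilon)\lfloor t(e')\rfloor,\tag{2.1}$$

and the same holds with $(x,\rho_1)$ and $(y,\rho_2)$ interchanged. This replaces the local exchange condition of [17].

In the next proof, charging each competitor to two copies of the current value follows the local search analysis of [7]. The logarithmic potential is familiar from Nash social welfare; see, e.g., [12].

**Theorem 1.** *For an integral pair $(x,y)$ consider the following conditions.*

(a) *$(x,y)$ is $0$-stable.*

(b) *$(x,y)$ solves Problem I1.*

(c) *$(x,y)$ solves Problem I2.*

(d) *$F_\lambda(x,y)\ge\frac12F_\lambda(x',y')$ for every $\lambda>0$ and every integral pair $(x',y')$.*

(e) *$A_f(x,y)\ge\frac12A_f(x',y')$ for every regular $f$ and every integral pair $(x',y')$.*

*Each of* (b) *and* (c) *implies* (a), *and* (a) $\Rightarrow$ (d) $\Leftrightarrow$ (e). *In particular, a pair satisfying* (d) *and* (e) *always exists.*

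*The constant $1/2$ cannot be increased in* (c) $\Rightarrow$ (d). *Nor can it be increased in* (b) $\Rightarrow$ (d), *even if $f_*$ is replaced by another strictly convex regular function.*

**Proof:** We begin with two observations on exchanges. Let $x\in B_1$ and $0\le d\le x$. Then $x-d+d(E)\chi_e\in B_1$ if and only if

$$d(E-S)\le\rho_1(S)-x(S)\qquad(e\in S\subseteq E).\tag{2.2}$$

This property is therefore preserved when $d$ is decreased.

Next, for integral $x,x'\in B_1$ there are nonnegative integral vectors $d_e$ $(e\in E)$ with

$$\sum_e d_e=x,\qquad d_e(E)=x'(e),\qquad x-d_e+x'(e)\chi_e\in B_1.\tag{2.3}$$

To see this, replace each element by $2\rho_1(E)$ copies. Call a set of copies independent if its vector of multiplicities is independent in $(E,\rho_1)$; this defines a matroid [15]. Represent $x,x'$ by disjoint bases $X,X'$ and restrict the matroid to $X\cup X'$. Both sets are bases of the dual of this restriction. Apply (K3) to that dual, with $C_e$ the set of copies of $e$ in $X'$. Taking complements shows that each $(X-D_e)\cup C_e$ is a base of the original matroid, which gives (2.3). Both observations also hold for $B_2$.

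**(b) $\Rightarrow$ (a) and (c) $\Rightarrow$ (a):** We keep $\varepsilon$ general for later use. By symmetry it suffices to consider a move violating (2.1), and to find an integral pair with larger $A_*$ and larger $\omega$. Note that $x(i)>y(i)$ whenever $d(i)>0$.

*Case 1: $x(e)<y(e)$ or $x(e')<y(e')$.* By (1.1), $\partial g_*/\partial u$ is less than $1$ for $u>v$ and greater than $1$ for $0<u<v$. Choose $i$ with $d(i)>0$. If $x(e)<y(e)$, replacing $x$ by the base $x-\chi_i+\chi_e$ increases both $A_*$ and $F_1$.

Otherwise pass to $(x-\chi_i+\chi_e,\tilde y)$. Subtracting $(1,0)$ at $i$ and $(0,1)$ at $e'$ lowers $A_*$ by less than $2$ in total and leaves $F_1$ unchanged. Adding $(1,1)$ at $e$ then raises $A_*$ by at least $g_*(1,1)=2$ and raises $F_1$ by $1$.

In both situations $\omega$ also increases, since $F_1$ is its number of nonzero entries.

*Case 2: $x(e)\ge y(e)$ and $x(e')\ge y(e')$.* Put $\theta=\lfloor t(e')\rfloor\ge1$, and let $\sigma$ be the sum in (2.1). Then $c(1-\sigma)>(1+\varepsilon)\theta$. Hence $c>\theta$ and $\sigma<1$, so $d(i)<t(i)$ whenever $d(i)>0$.

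Moreover $d(e')=0$. Otherwise $c-1<t(e')<\theta+1$, which gives $c(1-\sigma)\le(\theta+1)(1-1/t(e'))<\theta$.

We pass from $(x,y)$ to $(\tilde x,\tilde y)$ in three steps.

1. Subtract $(d(i),0)$ at each $i$ with $d(i)>0$. If $y(i)=0$, then $g_*$ is unchanged. If $y(i)\ge1$, then $x(i)-d(i)>t(i)(y(i)-1)\ge y(i)-1$, so $x(i)-d(i)\ge y(i)$. By Bernoulli's inequality the change in $g_*$ is
$$y(i)\log\big(1-d(i)/x(i)\big)\ge\log\big(1-d(i)/t(i)\big).$$
The total change is at least $\log(1-\sigma)$.
2. Subtract $(0,1)$ at $e'$. Put $v=y(e')$. If $v=1$, the loss is $2+\log\theta$. If $v\ge2$, it is
$$2+\log t(e')-(v-1)\log\frac v{v-1}\le2+\log\frac{t(e')}2\le2+\log\theta.$$
3. Add $(c,1)$ at $e$. By superadditivity the gain is at least $g_*(c,1)=2+\log c$.

At every element involved, the first component stays at least as large as the second. Consequently

$$F_1(\tilde x,\tilde y)=F_1(x,y),\qquad A_*(\tilde x,\tilde y)-A_*(x,y)\ge\log\frac{c(1-\sigma)}\theta>\log(1+\varepsilon).\tag{2.4}$$

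For $\omega$, perform the same steps on the parts. At each $i$ with $d(i)>0$ and $y(i)\ge1$, reduce a part of size $\lceil t(i)\rceil$ by $d(i)$. Since $\lceil t(i)\rceil\ge c$, what remains is at least

$$\lceil t(i)\rceil\big(1-d(i)/t(i)\big)\ge c(1-\sigma)>\theta.$$

Then delete a part of size $\theta$ at $e'$, and create a part of size $c>\theta$ at $e$. One entry $\theta$ has disappeared, and every other affected entry exceeds $\theta$. The sorted list has thus increased lexicographically.

Each element $j$ involved now has $\tilde y(j)$ parts with sum at most $\tilde x(j)$. Enlarging and equalizing these parts cannot decrease the sorted list. Hence $\omega(\tilde x,\tilde y)>\omega(x,y)$.

**(a) $\Rightarrow$ (d):** We show that an $\varepsilon$-stable pair satisfies

$$F_\lambda(x',y')\le\Big(1+\frac1{1-\varepsilon}\Big)F_\lambda(x,y)\tag{2.5}$$

for every integral pair $(x',y')$. Since $F_\lambda(x,y)=\lambda F_{1/\lambda}(y,x)$, we may assume $\lambda\ge1$. Take vectors $d_e$ for $x,x'$, and vectors $b_e$ for $y,y'$, as in (2.3). Put $T=\{i\mid t(i)>\lambda\}$. Let $\pi(i)=\lambda/t(i)$ for $i\in T$ and $\pi(i)=1$ otherwise. Then

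$$\sum_i x(i)\pi(i)=\sum_i y(i)\min(t(i),\lambda)=F_\lambda(x,y).$$

Hence (2.5) follows by summation over $e$, once we prove

$$\min(x'(e),\lambda y'(e))\le\sum_i d_e(i)\pi(i)+\frac1{1-\varepsilon}\sum_i b_e(i)\min(t(i),\lambda).\tag{2.6}$$

Put $r=d_e(T)$. If $y'(e)=0$, the left side vanishes. If $r=0$, the first sum equals $x'(e)$. So assume $y'(e)\ge1$ and $r\ge1$. Choose $e'$ minimizing $t$ on the support of $b_e$, and put

$$\theta=\lfloor t(e')\rfloor,\qquad w=\frac1r\sum_{i\in T}\frac{d_e(i)}{t(i)}<\frac1\lambda,\qquad s=\min(r,\lambda),\qquad N=\lceil s\rceil\le r.$$

Let $c$ be an integer with $1\le c\le N$. Among the $r$ units of $d_e$ on $T$, let $d$ consist of $c$ units with the smallest values of $1/t$. By (2.2), and since $t(i)>\lambda\ge\max(1,c-1)$ on $T$, the triple $(e,e',d)$ is a move. Its sum in (2.1) is at most $cw$, so

$$c(1-cw)\le(1+\varepsilon)\theta\qquad(c=1,\dots,N).\tag{2.7}$$

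Taking $c=1$ shows $\theta\ge1$. We claim that

$$s(1-sw)\le\theta/(1-\varepsilon).\tag{2.8}$$

If $2\theta\le N$, take $c=2\theta$ in (2.7). This gives $w\ge(1-\varepsilon)/(4\theta)$, and (2.8) follows from $s(1-sw)\le1/(4w)$.

If $2\theta>N$, put $\theta'=(1+\varepsilon)\theta$. The function $(c-\theta')/c^2$ increases on $(0,2\theta']$. So (2.7) gives $w\ge(N-\theta')/N^2\ge(s-\theta')/s^2$. Thus $s(1-sw)\le\theta'$, which again implies (2.8).

Since $s\le\lambda$, we obtain $s(1-\lambda w)\le\min(t(e'),\lambda)/(1-\varepsilon)$. The number $\min(r,\lambda y'(e))$ is at most $r$ and at most $y'(e)s$. Averaging these two bounds with weights $\lambda w$ and $1-\lambda w$ gives

$$\min(x'(e),\lambda y'(e))\le x'(e)-r+\min(r,\lambda y'(e))\le\big[x'(e)-r+\lambda wr\big]+y'(e)\,s(1-\lambda w).$$

The bracket is the first sum in (2.6). The last term is at most the second term of (2.6), by $b_e(E)=y'(e)$ and the choice of $e'$.

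**(d) $\Leftrightarrow$ (e):** For $f(t)=-\min(1,\lambda t)$ we have $A_f=F_\lambda$, so (e) implies (d). Conversely, on the segment $u+v=1$ the function $g_f$ is continuous, concave and zero at both ends. Its piecewise linear interpolants are nonnegative combinations of the functions $\min(u,\lambda v)$. By homogeneity, $A_f$ is a pointwise limit of nonnegative combinations of the $F_\lambda$. This argument applies to any constant in place of $1/2$, and to real pairs.

**Sharpness:** Fix an integer $\tau\ge2$ and let $E=\{h,p_1,\dots,p_k,q_1,\dots,q_k\}$. Take

$$B_1:\ x(q_i)=\tau-1,\quad 0\le x(p_i)\le\tau,\quad x(h)+\sum_i x(p_i)=(k+1)\tau,$$

$$B_2:\ y\ge0,\quad y(h)=1,\quad y(p_i)+y(q_i)=1.$$

Suppose an integral $y$ selects $j$ of the $q_i$. For large $\lambda$, the maximum of $F_\lambda$ over $x$ is $(k+1)\tau+j(\tau-1)$. Problem I2 forces $j=0$, since only then can all parts be at least $\tau$.

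Now let $f$ be regular and strictly convex, and put $\psi(u)=g_f(u,1)$. This function is concave and strictly increasing, and $\psi(u)/u\to0$ as $u\to\infty$. For given $j$, the maximum of $A_f$ is

$$k\psi(\tau)-j\big(\psi(\tau)-\psi(\tau-1)\big)+\psi((j+1)\tau).$$

The optimal $j$ is therefore bounded independently of $k$. Under either criterion, the ratio of $F_\lambda$ to its integral optimum, attained at $j=k$, is at most $\tau/(2\tau-1)+o(1)$ as $k\to\infty$. Finally let $\tau\to\infty$. $\square$

For positive bases we can compare with the real optimum. Murota's assumption on integral polymatroids is the case $m=1$ below. The proof uses two standard devices: rounding under laminar constraints, and rounding with a common random threshold.

**Theorem 2.** *Assume that every component of every base in $B_1$ and $B_2$ is at least the integer $m\ge1$, and put $\gamma_m=2\sqrt{m(m+1)}-2m$. There is an integral pair $(x,y)$ such that*

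$$F_\lambda(x,y)\ge\gamma_m\max_{B_1\times B_2}F_\lambda,\qquad A_f(x,y)\ge\gamma_m\max_{B_1\times B_2}A_f$$

*for all $\lambda>0$ and all regular $f$. For no $m$ can $\gamma_m$ be increased.*

**Proof:** The first two paragraphs do not use positivity. Let $(x^*,y^*)$ be a real universal pair. Let $R$ consist of the pairs $(x,y)$ such that

- $x$ and $y$ lie in the smallest faces of $B_1$ and $B_2$ containing $x^*$ and $y^*$, respectively;
- each of $x(e)$, $y(e)$ and $x(e)-y(e)$ lies between the floor and the ceiling of its value at $(x^*,y^*)$.

In the variables $(x,-y)$, the first condition defines an integral base polyhedron on two copies of $E$, and the second is laminar. By (K2), $R$ is an integral polytope. It contains $(x^*,y^*)$.

If $S$ attains the minimum in (K1) for a given $\lambda$, then

$$x^*(S)=\rho_1(S),\quad y^*(E-S)=\rho_2(E-S),\quad x^*\le\lambda y^*\text{ on }S,\quad x^*\ge\lambda y^*\text{ on }E-S.\tag{2.9}$$

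For $\lambda=1$, all four properties pass to every point of $R$. Hence every point of $R$ maximizes $F_1$.

Now use positivity. Let $c_1<\dots<c_l$ be the values of $x^*(e)/y^*(e)$, and let $T_j$ be the block of elements with value $c_j$. By (2.9) with $c_j<\lambda<c_{j+1}$, the set $T_1\cup\dots\cup T_j$ is tight for $x^*$ and its complement is tight for $y^*$. A face on which a chain of sets is tight is a direct product over the successive differences. Thus $R$ is the direct product of its projections to the blocks, and $x(T_j),y(T_j)$ are constant on $R$.

For $e\in T_j$, the second condition confines $(x(e),y(e))$ to half of a unit square, a segment or a point. The integer points of this set are affinely independent. Let $\ell_e$ be an affine function agreeing with $\min(u,c_jv)$ on them. Choose a vertex $(x,y)$ of $R$ maximizing $\sum_e\ell_e$. By the product structure it is a maximizer on each block, so

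$$\sum_{e\in T_j}\min(x(e),c_jy(e))\ge\sum_{e\in T_j}\ell_e(x^*(e),y^*(e)).\tag{2.10}$$

Fix $e$ and write $u=x^*(e)$, $v=y^*(e)$. We show that $\ell_e(u,v)\ge\gamma_mu$. Let $\xi$ be uniform on $[0,1)$, and put $U=\lfloor u+\xi\rfloor$ and $V=\lfloor v+\xi\rfloor$. Then $(U,V)$ is one of the integer points above and has mean $(u,v)$. With $Z=U/u-V/v$ we get

$$\ell_e(u,v)/u=\mathbf E\min(U/u,V/v)=1-\tfrac12\mathbf E|Z|.$$

Let $p,q$ be the fractional parts of $u,v$. By symmetry assume $p\le q$. Then either both numbers are rounded up, or only $v$ is, or neither is. The variable $Z$ is constant on each of these three events, and their contributions to $\mathbf EZ=0$ are

$$z_1=\frac{p(1-p)}u-\frac{p(1-q)}v,\qquad z_2=-(q-p)\Big(\frac pu+\frac{1-q}v\Big),\qquad z_3=\frac{q(1-q)}v-\frac{p(1-q)}u.$$

As these three numbers sum to zero, $\frac12\mathbf E|Z|=\max_i|z_i|$. For any $0\le p\le q\le1$, with $s=(m+q)/(m+p)$, the inequality of arithmetic and geometric means gives

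$$(q-p)\Big(\frac p{m+p}+\frac{1-q}{m+q}\Big)=2m+1-ms-\frac{m+1}s\le1-\gamma_m.\tag{2.11}$$

Since $u\ge m+p$ and $v\ge m+q$, this yields $|z_2|\le1-\gamma_m$. The case $q=1$ of (2.11) says that $a(1-a)/(m+a)\le1-\gamma_m$ for all $0\le a\le1$. Since $p\le q$, each of $z_1,z_3$ is therefore a difference of two numbers in $[0,1-\gamma_m]$. This proves $\ell_e(u,v)\ge\gamma_mu$.

We have $\min(u,\lambda v)\ge\min(1,\lambda/c_j)\min(u,c_jv)$ for all $u,v\ge0$. Together with (2.10), this gives

$$F_\lambda(x,y)\ge\gamma_m\sum_j\min(1,\lambda/c_j)\,x^*(T_j)=\gamma_mF_\lambda(x^*,y^*).$$

The assertion on $A_f$ follows as in (d) $\Leftrightarrow$ (e).

For sharpness take $B_2=\{(m,\dots,m)\}$ and $B_1=\{x\in[m,m+1]^E\mid x(E)=n(m+p)\}$, where $0<p<1$ and $np$ is an integer. At $\lambda=(m+p)/m$ the real optimum is $n(m+p)$, whereas every integral pair has value $n(m+p^2)$. The ratio tends to $\gamma_m$ as $p\to\sqrt{m(m+1)}-m$. $\square$

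**Theorem 3.** *Let $\rho_1,\rho_2$ be given by evaluation oracles, and put $M=\max(2,\rho_1(E),\rho_2(E))$. Under the assumption of Theorem 2, its pair can be found in time polynomial in $n$ and $\log M$. Without that assumption, for $0<\varepsilon<1/2$, an integral pair satisfying* (d) *and* (e) *with $1/2-\varepsilon$ in place of $1/2$ can be found in time polynomial in $n$, $\log M$ and $1/\varepsilon$.*

**Proof:** The first assertion follows from (K1), (K2) and the construction above.

For the second, start at a vertex of $R$. As long as some move violates (2.1), in either order of the two polymatroids, execute it. The final pair is $\varepsilon$-stable, and (2.5) gives the factor $(1-\varepsilon)/(2-\varepsilon)\ge1/2-\varepsilon$.

The initial pair maximizes $F_1$. Hence Case 1 does not occur, and by (2.4) this remains so after every move. Each move raises $A_*$ by more than $\log(1+\varepsilon)$. On the other hand $A_*$ never exceeds $A_*(x^*,y^*)$, because a universal pair maximizes every affinity.

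To bound the initial gap, note that the initial pair and $(x^*,y^*)$ have the same $F_1$. At each $e$ their components differ by at most $1$ and lie on the same side of the diagonal, say $u\ge v$. There the function $g_*(u,v)-2v=v\log(u/v)$ has $u$-derivative in $[0,1]$. Its $v$-derivative has absolute value at most $1+\log(M/v)$, whose integral over a subinterval of $[0,M]$ of length at most $1$ is at most $2+\log M$. The gap is thus at most $n(3+\log M)$, and there are $O(n\varepsilon^{-1}\log M)$ moves.

It remains to find a violating move for given $e,e'$. By (2.2), the exchangeable vectors $d$ form an integral polymatroid. Run the greedy algorithm on it in order of decreasing $t(i)$, using submodular function minimization. For each $c$, the first $c$ units minimize $\sum d(i)/t(i)$ and also maximize the least $t(i)$ on the support. So only these vectors need to be tested. The range of $c$ splits into at most $n$ intervals, one for each greedy step. On each interval the condition on $t(i)$ restricts $c$ to a subinterval, and the left side of (2.1) is a polynomial in $c$ of degree at most two. Its integer maximum is found directly. $\square$

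## 3. Remarks

Remark 1: Unless P = NP, the factor $1/2-\varepsilon$ in Theorem 3 cannot be replaced by a constant above $1-1/\mathrm e$. Let $\rho_1$ be the coverage function of a family of sets, let $\rho_2$ be a uniform matroid, and take $\lambda=\rho_1(E)$. Maximizing $F_\lambda$ over integral pairs is then the maximum coverage problem, for which this threshold is due to Feige [6].

Remark 2: Some loss is necessary even with unlimited computation. Let $B_1=\{(2,7)\}$ and $B_2=\{y\ge0\mid y(E)=2\}$. The base $y=(1,1)$ attains $11/14$ of the integral optimum at $\lambda=7/2$. The other two integral bases attain at most $7/9$ of it at $\lambda=7$. The largest constant for which a pair as in (d) always exists thus lies between $1/2$ and $11/14$. We have not determined it.

Remark 3: Without positivity, no constant factor holds against the real optimum. Let $B_1=\{(1,\dots,1)\}$, let $\rho_2$ be the uniform matroid of rank one, and take $\lambda=n$. The real optimum is $n$ and the integral optimum is $1$. So Theorem 1 cannot be proved merely by bounding the loss in rounding a real universal pair.

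Remark 4: The pair of Theorem 2 also approximates the ratios in Murota's lexicographic criterion. The integer points allowed at $e$ have ratios within a factor $1+1/m$ of one another, and $x^*(e)/y^*(e)$ lies between the extreme ones. Hence $x(e)/y(e)$ is within this factor of $x^*(e)/y^*(e)$.

This also controls the Kullback–Leibler divergence, whose generator $f=-\log$ is not regular. Put $s_e=c_jy(e)/x(e)$ for $e\in T_j$. Since the block sums are preserved,

$$D_f(x,y)-D_f(x^*,y^*)=\sum_{e\in E}x(e)\,(s_e-1-\log s_e)\le\frac{\rho_1(E)}{2m^2}.$$
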